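# A Half Law for Two-Stage Price Signals in Energy Systems with Large Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term prices in hydro-dominated systems are often computed from a two-stage model, in which each inflow scenario is solved with perfect foresight and the multipliers are averaged. We determine the error of these prices that no amount of sampling removes. Inflows are bounded, independent and identically distributed. The dispatch cost is convex and, near the mean dispatch, splits over price areas with positive curvature. In the limit of large reservoirs, followed by a long horizon, the mean two-stage price departs from the base price by exactly half as much as the multi-stage price, at every interior storage level. We also find the limiting distribution of the scenario prices. For one reservoir, dual regularization lowers the fraction below one half.

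For one reservoir of capacity $B$ with a smooth strongly convex cost, we then analyze the rolling-horizon policy with infinite look-ahead. With exact expectations, its excess cost is asymptotically $\frac14\log B$ times the optimal one. Multiplying the scenario deviations by $\sqrt2$ makes the policy asymptotically optimal. With $N$ such scenarios, drawn afresh in each period, the ratio tends to $1+7/(3N)$.

## 1 Introduction

In a hydro-dominated power system, the price of electricity is governed by the marginal value of stored water. This value is a Lagrange multiplier of a multi-stage stochastic program, usually solved by Stochastic Dual Dynamic Programming (SDDP) [12]. A cheaper alternative is to suppose that all uncertainty is revealed after the current period, and to solve the resulting two-stage program again in each period [3], [6].

Erbs, Lage, Sagastizábal and Solodov [3] asked how reliable the prices so obtained are. Their test involves two managers who run the same model on different samples, and they use the dual regularization of [7] to bring the two answers closer. Their benchmark also shows a discrepancy of another kind. The rolling two-stage model keeps less water than SDDP, and in [3, Table 6] it reports a mean price of about 58, against 68. Two managers may therefore agree with each other and both miss the multi-stage price. This work computes by how much they miss it, in a stationary model with large reservoirs.

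Write the value of water as a base price, the marginal cost under mean inflows, plus a *premium*. The premium carries all the information about scarcity or abundance. Consider a price area whose reservoirs are filled to a fraction $x$ of their total capacity. In suitable units, and under assumptions (A1) and (A2) below, we prove that

$$
\text{multi-stage premium}\to\pi\cot\pi x,\qquad
\text{mean two-stage premium}\to\frac{\pi}{2}\cot\pi x,
$$

as first the reservoirs and then the rescaled horizon grow. The ratio does not depend on the storage level, the inflow distribution, the cost curvature or the network.

**Related works and contributions.** The convergence results in [3] and [7] compare regularized and unregularized multipliers of a fixed two-stage problem. Averages of perfect-foresight values perform well in the reservoir experiments of [5], and give near-optimal regret for the allocation problems in [1], where resources are not replenished. We know of no earlier exact comparison of two-stage and multi-stage prices for a bounded reservoir.

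The closest mathematical work concerns the *taut string*, the path of least energy in a strip around a Brownian path. Lifshits and Setterqvist [11] studied its long-run energy and found the cotangent feedback for the adaptive problem. That feedback also follows from Fleming's logarithmic transformation [4], so the multi-stage formula is known in continuous time. Schertzer [14] described the renewal structure of the string, and Lifshits and Podchishchailov [10] found the time-averaged distribution of its slope. Prices require instead the slope at a given starting level. For a one-sided constraint, Lifshits and Nikitin [9] found a factor two between adaptive and non-adaptive energies. The one-sided Brownian case of our law, $1/(2x)$ against $1/x$, can be read off classical formulas.

Our first contribution is the half law at all storage levels, for interconnected systems in discrete time, together with the distribution of the scenario prices (Theorem 3.6). The second concerns the operation of a single reservoir (Theorem 4.1). Half of the correct premium is exactly the critical drift in Lamperti's theory of Markov chains [8], and this causes a logarithmic loss whose constant we compute. Rescaling the scenarios removes the loss. Dual regularization, tuned so that the violation is a fixed fraction of the capacity, makes the loss at least linear in $B$.

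**Organization of the paper.** Section 2 introduces the system and the two models. Section 3 starts with one reservoir, proves the half law, and examines dual regularization. Section 4 treats the rolling horizon.

## 2 Formulation of the storage management problem

### 2.1 System and notation

Water is measured in energy units.

- **Sets.** The reservoirs $j=1,\dots,d$ are partitioned into price areas $\mathbb J_l$. For $u\in\mathbb R^d$ we write $u[l]=\sum_{j\in\mathbb J_l}u_j$.
- **Parameters.** Reservoir $j$ has capacity $Bb_j$, where $b_j>0$ is fixed and $B$ is large. The vector $\xi_t$ is the deviation of the inflow from its mean in period $t$, and $S_t=\xi_1+\dots+\xi_t$.
- **Variables.** The vector $v_t$ gives the levels at the end of period $t$. The control $u_t$ is the mean inflow minus the release, and is chosen after $\xi_t$ is observed.

The water balance and the bounds are

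$$
v_t=v_{t-1}+\xi_t+u_t,\qquad 0\le v_t\le Bb. \tag{1}
$$

Let $\mathcal C(u)$ be the least cost of meeting the demand in one period, given the releases. We take $\mathcal C$ convex and finite on $\mathbb R^d$: surplus water can be spilled and missing water is penalized. Our assumptions are the following.

**(A1)** The vectors $\xi_t$ are independent, identically distributed, bounded and centered, and $\sigma_l^2:=\operatorname{Var}\xi_t[l]>0$.

**(A2)** There is a base price $\bar p\in\mathbb R^d$ such that $c(u):=\mathcal C(u)-\mathcal C(0)-\langle\bar p,u\rangle$ satisfies, for $u$ near $0$,

$$
c(u)=\sum_l c_l(u[l]),\qquad c_l(m)=\tfrac12\gamma_lm^2+o(m^2),\quad\gamma_l>0 .
$$

In particular $c\ge0$. Inflows to different reservoirs may be correlated.

Assumption (A2) holds for the zonal dispatch model of [3] if the thermal costs are $C^2$ with positive second derivatives and the mean dispatch is nondegenerate. By this we mean that prices are positive, hydro outputs are strictly within their bounds, strict complementarity holds, and each group of zones joined by unsaturated lines has a thermal plant strictly within its bounds. These groups are the areas. For small $u$ the optimality conditions are restored by adjusting only the marginal plants and the unsaturated flows, which gives (A2). The number $\gamma_l$ is the slope of the supply curve of area $l$.

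### 2.2 Multi-stage and two-stage models

Water left after $T$ periods is valued at $\bar p$. By (1), the total cost is then $\sum_tc(u_t)-\langle\bar p,v_0\rangle$, up to terms independent of the controls and of $v_0$. The multi-stage value is

$$
V_T(v)=\inf\Big\{\mathbb E\sum_{t=1}^Tc(u_t):\ (1),\ v_0=v,\ u_t\text{ a function of }\xi_1,\dots,\xi_t\Big\}.
$$

The two-stage model replaces $V_T$ by the expectation, or by a sample average, of the recourse function

$$
Q_T(v)=\inf\Big\{\sum_{t=1}^Tc(u_t):\ (1),\ v_0=v\Big\},
$$

computed with the scenario $(\xi_1,\dots,\xi_T)$ known. Both functions are finite and convex. The water values in the two models are $\bar p+p^{\rm MS}$ and $\bar p+p$, with premiums

$$
p^{\rm MS}\in-\partial V_T(v),\qquad p\in-\partial Q_T(v).
$$

Any measurable selections are allowed. The two-stage price signal is $\bar p+\mathbb E p$.

The **long-term limit** is taken in two steps. First $B\to\infty$, with $T/B^2\to\tau\in(0,\infty)$ and $v/B\to y$, where $0<y_j<b_j$ for all $j$. Then $\tau\to\infty$. A quantity $A$ tends to $A_\infty$ in this limit if $\lim_\tau\limsup_B|A-A_\infty|=0$. We put

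$$
x_l=\frac{y[l]}{b[l]},\qquad \tau_l=\frac{\sigma_l^2\tau}{b[l]^2},\qquad \kappa_l=\frac{\gamma_l\sigma_l^2}{b[l]} .
$$

For one reservoir we choose units with $\sigma=\gamma=b=1$, and write $r=\min(v,B-v)$. The letter $C$ denotes positive constants independent of $B$ and of the level.

## 3 Bias of two-stage price signals

### 3.1 An illustrative case: one reservoir

Let $d=1$ and let $c$ be differentiable and strictly convex. Denote by $U_T(v)$ the optimal $u_1$ in $Q_T(v)$. With the levels as variables, $v$ enters only the term $c(v_1-v-\xi_1)$, so $p=c'(U_T(v))$. The distribution of this price is given by a ruin problem.

**Lemma 3.1.** *Let $v\in\mathbb R$, $a\ge0$ and $Y_t=v+S_t+at$. Then $U_T(v)>a$ if and only if the sequence $Y_1,\dots,Y_T$ enters $(-\infty,0)$ without having entered $[B,\infty)$. The symmetric statement describes $U_T(v)<-a$.*

*Proof.* Put $u_{T+1}=0$. Optimality with respect to $v_t$ gives

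$$
u_t>u_{t+1}\Rightarrow v_t=0,\qquad u_t<u_{t+1}\Rightarrow v_t=B .
$$

Suppose $u_1>a$, and let $t$ be the first index with $u_{t+1}\le a$. Then $v_t=0$, and $Y_i<v_i\le B$ for $1\le i\le t$. In particular $Y_t<0$.

Conversely, suppose $Y_t<0$, $Y_i<B$ for $1\le i\le t$, and $u_1\le a$. Since $v_t>Y_t$, there is a first $i<t$ with $u_{i+1}>a$. Then $B=v_i\le Y_i<B$, a contradiction. ∎

Let $W$ be a standard Brownian motion and $0<x<1$. The probability that $x+W_t+at$ leaves $(0,1)$ through $0$ is

$$
G(a,x)=\frac{e^{-2ax}-e^{-2a}}{1-e^{-2a}},\qquad G(0,x)=1-x .
$$

It decreases continuously from $1$ to $0$ as $a$ runs over $\mathbb R$. Let $Z(x)$ be a random variable with $\mathbb P(Z(x)>a)=G(a,x)$.

**Lemma 3.2.** *All moments of $Z(x)$ are finite, and*

$$
\mathbb EZ(x)=\frac\pi2\cot\pi x,\qquad \operatorname{Var}Z(x)=\frac{\pi^2}4\Big(\cot^2\pi x+\frac43\Big).
$$

*Proof.* For $a>0$ we have $G(a,x)\le e^{-2ax}$ and $\mathbb P(Z(x)<-a)=G(a,1-x)$. Expanding $(1-e^{-2a})^{-1}$ in a geometric series,

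$$
\mathbb EZ=\int_0^\infty\frac{e^{-2ax}-e^{-2a(1-x)}}{1-e^{-2a}}\,da=\frac12\sum_{n\ge0}\Big(\frac1{n+x}-\frac1{n+1-x}\Big)=\frac\pi2\cot\pi x .
$$

In the same way,

$$
\mathbb EZ^2=\frac12\sum_{n\ge0}\Big(\frac1{(n+x)^2}+\frac1{(n+1-x)^2}-\frac2{(n+1)^2}\Big)=\frac{\pi^2}2\Big(\frac1{\sin^2\pi x}-\frac13\Big).
$$

Subtracting the squared mean gives the variance. ∎

### 3.2 Limits of the optimal costs

To reach general systems we first pass to the limit in the optimal costs. For the rest of Section 3, $c$ is any finite convex function satisfying (A2). We begin with a policy whose total cost stays bounded.

**Lemma 3.3.** *For one reservoir and large $B$, there are $\theta>0$, independent of $B$, and a feasible nonanticipative policy such that, for $0<v_0<B$,*

$$
\mathbb E\exp\Big(\theta\sum_{t=1}^Tc(u_t)\Big)\le F(v_0)\,e^{CT/B^2},\qquad F(v):=\frac{B}{\sqrt{v(B-v)}} .
$$

*Proof.* Fix a large constant $R$, and let $v'$ be the level following $v$. If $r>R$, take $u=1/v-1/(B-v)$. Then $c(u)\le r^{-2}$, and Taylor's formula gives

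$$
\frac{\mathbb EF(v')}{F(v)}=1-\frac{u^2}8+\frac1{2v(B-v)}+O(r^{-3})\le1-\frac1{16r^2}+\frac C{B^2}.
$$

If $r\le R$, move the level one unit towards $B/2$. The cost is bounded, and $F(v')/F(v)$ is at most a constant smaller than $1$.

For small $\theta$, both cases give $\mathbb E[e^{\theta c(u)}F(v')]\le(1+C/B^2)F(v)$. Iterate, and use $F\ge1$. ∎

The limiting costs are expressed through

$$
q(\tau,x)=\mathbb P\big(0<x+W_t<1\text{ for }t\le\tau\big)=\sum_{n\text{ odd}}\frac4{n\pi}e^{-n^2\pi^2\tau/2}\sin n\pi x \tag{2}
$$

and

$$
\mathcal E(\tau,x,W)=\min\Big\{\frac12\int_0^\tau h'(t)^2dt:\ h(0)=0,\ 0\le x+W+h\le1\text{ on }[0,\tau]\Big\}.
$$

By the theorems of Donsker and Skorokhod, along any sequence $B\to\infty$ we may assume that $S_{\lfloor B^2t\rfloor}/B$ converges to a Brownian motion, almost surely and locally uniformly.

**Proposition 3.4.** *For one reservoir, let $T/B^2\to\tau>0$ and $v/B\to x\in(0,1)$. Then $V_T(v)\to-\log q(\tau,x)$, and $Q_T(v)\to\mathcal E(\tau,x,W)$ almost surely. Every moment of $Q_T(v)$ stays bounded.*

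*Proof.* The moment bound follows from Lemma 3.3. For the multi-stage value we use the transformation of [4]: if $f>0$ solves $f_t=\frac12f_{xx}$, then $\varphi=-\log f$ solves

$$
\varphi_t=\tfrac12\varphi_{xx}-\tfrac12\varphi_x^2 . \tag{3}
$$

*Lower bound for $V_T$.* Let $\varphi$ solve (3) for $x$ in a neighborhood of $[0,1]$, with bounded derivatives of orders one to three. Suppose that $\varphi$ is convex in $x$ and $\varphi(0,\cdot)\le0$. By convexity,

$$
c(u)+\varphi\Big(t,\frac{v+\xi+u}B\Big)\ge\varphi\Big(t,\frac{v+\xi}B\Big)-c^*\Big(-\frac1B\varphi_x\Big(t,\frac{v+\xi}B\Big)\Big),
$$

where the conjugate satisfies $c^*(a)=a^2/2+o(a^2)$. By (3), the right side has expectation $\varphi(t+B^{-2},v/B)+o(B^{-2})$, uniformly. Induction in the Bellman recursion yields

$$
V_n(v)\ge\varphi(n/B^2,v/B)-n\,o(B^{-2}). \tag{4}
$$

Take for $f$ the survival probability in $(-\varepsilon,1+\varepsilon)$. It is smooth in the interior up to $t=0$, and log-concave in $x$ because marginals of log-concave functions are log-concave [13]. Letting $\varepsilon\to0$ gives the lower bound.

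*Upper bound for $V_T$.* Fix $\varepsilon<\min(x,1-x)$ and a smooth $g$ with $0\le g\le1$ and compact support in $(\varepsilon,1-\varepsilon)$. Let $f$ solve the heat equation on this interval, with initial value $g$ and zero boundary values, and extend it by odd reflection. For $\delta>0$, the function $\varphi=-\log(f+\delta)$ is a smooth solution of (3) near $[\varepsilon,1-\varepsilon]$.

Use the control $u_t=-B^{-1}\varphi_x((T-t)/B^2,v_{t-1}/B)$ until $v_t/B$ leaves $[\varepsilon,1-\varepsilon]$, and the policy of Lemma 3.3 afterwards. Up to the exit, Taylor's formula gives

$$
\mathbb E\Big[c(u_t)+\varphi\Big(\frac{T-t}{B^2},\frac{v_t}B\Big)\,\Big|\,v_{t-1}\Big]=\varphi\Big(\frac{T-t+1}{B^2},\frac{v_{t-1}}B\Big)+o(B^{-2}).
$$

At the exit, $\varphi=\log(1/\delta)+o(1)$. For small $\delta$ this exceeds the expected remaining cost, which Lemma 3.3 bounds independently of $\delta$. Without an exit, the final value of $\varphi$ is at least $-\log(1+\delta)$. Hence

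$$
\limsup V_T(v)\le-\log(f(\tau,x)+\delta)+\log(1+\delta).
$$

Let $\delta\to0$, then $g\uparrow1$, then $\varepsilon\to0$.

*Upper bound for $Q_T$.* A smooth approximation of $-W$ satisfies the constraints of $\mathcal E$ strictly. Mixing it with the minimizer and smoothing, we obtain strictly feasible $C^1$ paths $h$ with energy arbitrarily close to $\mathcal E$. Extend such a path slightly beyond $\tau$. The controls $u_t=B\big(h(t/B^2)-h((t-1)/B^2)\big)$ are feasible for large $B$, and their cost tends to the energy of $h$.

*Lower bound for $Q_T$.* Average an optimal control over blocks of $\lfloor\delta B^2\rfloor$ periods, and set it to zero on the last incomplete block. This does not increase the cost, and it preserves the constraints at the ends of the complete blocks. The averages are $O(1/B)$, so the quadratic expansion of $c$ applies to them. A subsequential limit is a path with energy at most $\liminf Q_T(v)$ that satisfies the constraints at the multiples of $\delta$ below $\tau$. As $\delta\to0$, a weak limit of these paths in $H^1$ is feasible for $\mathcal E$ and obeys the same energy bound. ∎

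We next show that each price area behaves as a single reservoir. Let $W_l$ be the standard Brownian motion obtained by rescaling the cumulative inflow of area $l$.

**Proposition 3.5.** *Under (A1) and (A2), let $T/B^2\to\tau>0$ and let $v/B$ tend to an interior point $y$. Then*

$$
V_T(v)\to-\sum_l\gamma_l\sigma_l^2\log q(\tau_l,x_l),\qquad
Q_T(v)\to\sum_l\gamma_l\sigma_l^2\,\mathcal E(\tau_l,x_l,W_l),
$$

*the latter in probability. Every moment of $Q_T(v)$ stays bounded.*

*Proof. Lower bounds.* Let $\eta>0$ be small. For $|a|\le\eta$, let $-c_l^*(a)$ be the minimum of $c_l(m)-am$ near $m=0$. If all $|a_l|\le\eta$, the convex function $c(u)-\sum_la_lu[l]$ has the local, hence global, minimum $-\sum_lc_l^*(a_l)$. Therefore

$$
c(u)\ge\sum_lc_l^-(u[l]),\qquad c_l^-(m):=\sup_{|a|\le\eta}\{am-c_l^*(a)\}.
$$

Each $c_l^-$ is finite, convex and equal to $c_l$ near $0$. Keeping only the bounds on the total level of each area separates both problems into one-reservoir problems. For $V_T$ this follows by induction in the Bellman recursion. Proposition 3.4, after a change of units, gives the lower bounds.

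*Upper bounds.* For $j\in\mathbb J_l$ put $\alpha_j=b_j/b[l]$. Fix a small $\delta>0$ and define

$$
\Gamma(t)=\max_{\|u\|_\infty\le t+\delta}c(u),\qquad c_l^+(m)=c_l^-(m)+(2|m|/\delta-1)^+\,\Gamma(|m|).
$$

A product of nonnegative nondecreasing convex functions is convex, so $c_l^+$ is finite, convex and equal to $c_l$ near $0$. Suppose $u_j=\alpha_jm_l+e_j$, with $\|e\|_\infty\le\delta$ and $e[l]=0$ for all $l$. Then

$$
c(u)\le\sum_lc_l^+(m_l). \tag{5}
$$

This follows from (A2) when all $|m_l|\le\delta$, and from the definition of $\Gamma$ otherwise.

Let $z_{t,j}=v_{t,j}-\alpha_jv_t[l]$ be the imbalance within an area, and use the controls $u_{t,j}=\alpha_jm_{t,l}-B^{-3/2}z_{t-1,j}$. Whatever the area controls $m_{t,l}$,

$$
z_{t,j}=(1-B^{-3/2})z_{t-1,j}+\xi_{t,j}-\alpha_j\xi_t[l].
$$

Take $m_t=0$ for $t\le n_1:=\lfloor B^{7/4}\rfloor$. Declare a failure as soon as $\|z_t-(1-B^{-3/2})^tz_0\|_\infty>B^{0.9}$, or $\|S_t\|_\infty>B^{0.9}$ with $t\le n_1$. From that period on, use $u_t=-\xi_t$ instead, at total cost $O(T)$. By Hoeffding's inequality, the probability of failure decays faster than any power of $B$.

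Without failure, the levels up to time $n_1$ stay within $o(B)$ of the segment joining $v$ to $(\alpha_jv[l])_j$. They are feasible, and no cost is incurred. After time $n_1$ we have $z_t=o(B)$. Hence any area controls that keep $v_t[l]/(Bb[l])$ in $[\varepsilon,1-\varepsilon]$ keep all reservoirs within bounds.

From time $n_1$ on, let each area follow the optimal policy of this narrower one-reservoir problem with cost $c_l^+$. For $Q_T$, use instead its optimal plan for the scenario. The first $n_1$ periods do not affect the limiting level, horizon or Brownian path. Thus (5) and Proposition 3.4 give the moment bound, and upper bounds with the strip $[\varepsilon,1-\varepsilon]$ in place of $[0,1]$. As $\varepsilon\to0$ these tend to the stated limits. For $\mathcal E$ this holds because strictly feasible paths approximate the minimum. ∎

### 3.3 Asymptotic prices in the interconnected system

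**Theorem 3.6 (Half law).** *Assume (A1) and (A2), and let $j\in\mathbb J_l$. In the long-term limit,*

$$
B\,p_j^{\rm MS}\to\kappa_l\,\pi\cot\pi x_l ,
$$

*whereas $Bp_j$ converges to $\kappa_lZ(x_l)$ in distribution and with all moments. In particular,*

$$
B\,\mathbb Ep_j\to\frac12\,\kappa_l\,\pi\cot\pi x_l,\qquad
B^2\operatorname{Var}p_j\to\frac{\kappa_l^2\pi^2}4\Big(\cot^2\pi x_l+\frac43\Big).
$$

*Proof.* Let $e_j$ be the $j$-th unit vector. If $f$ is convex, $p\in-\partial f(v)$ and $\eta>0$, then

$$
\frac{f(v)-f(v+\eta Be_j)}\eta\le Bp_j\le\frac{f(v-\eta Be_j)-f(v)}\eta . \tag{6}
$$

Apply this to $V_T$, use Proposition 3.5 and let $\eta\to0$. We obtain $Bp_j^{\rm MS}\to\kappa_l(q_x/q)(\tau_l,x_l)$ as $B\to\infty$. By (2), $q_x/q$ tends to $\pi\cot\pi x$ as $\tau\to\infty$.

The convex function $\mathcal E(\tau,\cdot,W)$ is differentiable on $(0,1)$. Indeed, the constraints are inactive for the minimizer $h$ on some interval $[0,t_0]$. For small $|\eta|$, the path $h(t)-\eta\min(t/t_0,1)$ is feasible from $x+\eta$, and its energy is a quadratic polynomial in $\eta$. So $\mathcal E$ is touched from above at $x$ by a smooth function.

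Put $Z_\tau(x)=-\partial_x\mathcal E(\tau,x,W)$. By (6) and Proposition 3.5, $Bp_j\to\kappa_lZ_{\tau_l}(x_l)$ in distribution as $B\to\infty$. The moments converge too, because (6) shows that all of them are bounded.

To identify the law of $Z_\tau(x)$, apply this conclusion to one reservoir with $c(u)=u^2/2$, where $p=U_T(v)$. Lemma 3.1 and Donsker's theorem give, for $a>0$,

$$
\mathbb P(Z_\tau(x)>a)=\mathbb P\big(x+W_t+at\text{ leaves }(0,1)\text{ through }0\text{ before time }\tau\big).
$$

The negative tail is symmetric. As $\tau\to\infty$, both tails increase to those of $Z(x)$. Monotone convergence and Lemma 3.2 complete the proof. ∎

We add three comments.

*Sampling error and model error.* Consider the average of $N$ independent scenario premiums. In units of $(\kappa_l\pi/2B)^2$, its limiting mean squared distance to the multi-stage premium is

$$
\cot^2\pi x_l+\frac1N\Big(\cot^2\pi x_l+\frac43\Big).
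$$

Two managers comparing their results see only the second term. For $N=30$, the sample size in the benchmark of [3], the first term is the larger one unless the area is between about 43% and 57% full.

*Removing the bias.* Replacing each scenario deviation $\xi_t$ by $\sqrt\lambda\,\xi_t$ multiplies $\kappa_l$ by $\lambda$. With $\lambda=2$, the mean two-stage premium therefore has the same limit as the true multi-stage premium, in every area and at every interior level.

*Linear programs and correlated inflows.* The theorem persists in two further settings. First, $\mathcal C$ may be replaced by a convex function within $o(B^{-2})$ of it in the uniform norm, since the values change by $o(1)$ and (6) still applies. This covers linear programs whose merit order has steps of width $o(1/B)$.

Second, the cumulative inflow deviation may differ from $S_t$ by a uniformly bounded adapted process. The values then lie between those of problems whose bounds are moved by $O(1)$, and the proof of Proposition 3.5 applies to these unchanged. By the decomposition of [2], this covers stable autoregressive inflows with bounded innovations, $\sigma_l^2$ being the long-run variance.

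### 3.4 Effect of the dual regularization

In [3, Section 5.1.1], the first water balance of the second stage is replaced by a quadratic penalty. When the regularization is centered at the base price, the recourse function of one reservoir becomes $\min_w\{Q_T(w)+(w-v)^2/(2\beta)\}$. Its premium is the unique solution of

$$
p^\beta\in-\partial Q_T(v+\beta p^\beta). \tag{7}
$$

The uncentered version used in [3] penalizes the whole multiplier $\bar p+p$. It amounts to replacing $v$ by $v+\beta\bar p$ in (7).

**Corollary 3.7.** *For one reservoir, let $\beta/B^2\to\bar\beta\in[0,\infty)$. In the long-term limit, $Bp^\beta$ converges in distribution and with all moments to a variable $Z^{\bar\beta}$ with*

$$
\mathbb P(Z^{\bar\beta}>a)=G(a,x+\bar\beta a),
$$

*where $G(a,w)=1$ for $w\le0$ and $G(a,w)=0$ for $w\ge1$. For $x\ne\frac12$, the ratio $\mathbb EZ^{\bar\beta}/(\pi\cot\pi x)$ decreases strictly from $\frac12$ towards $0$ as $\bar\beta$ grows.*

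*Proof.* Take $\hat p\in-\partial Q_T(v+\beta a/B)$. Monotonicity in (7) gives

$$
\mathbb P(Bp^\beta>a)\le\mathbb P(B\hat p>a)\le\mathbb P(Bp^\beta\ge a).
$$

If $0<x+\bar\beta a<1$, the middle term tends to $G(a,x+\bar\beta a)$ by Theorem 3.6. On this range of $a$ the limit decreases continuously from $1$ to $0$, which proves convergence in distribution. The moments converge because $|p^\beta|\le|p|$.

By symmetry we may assume $x<\frac12$. Then

$$
\mathbb EZ^{\bar\beta}=\int_0^\infty\big[G(a,x+\bar\beta a)-G(a,1-x+\bar\beta a)\big]da .
$$

For $a>0$, the function $G(a,\cdot)$ is nonincreasing and convex on $[0,\infty)$, and strictly convex on $[0,1]$. So the integrand is nonnegative and decreases to zero in $\bar\beta$, strictly for small $a$. ∎

## 4 Operating the system in rolling horizon

### 4.1 Methodology and long-run cost

We now consider one reservoir satisfying (A1), with $\sigma=1$. The cost is of class $C^3$, with $c''>0$, $c(0)=c'(0)=0$ and $c''(0)=1$. Fix $\lambda\ge1$ and $N\in\{1,2,\dots,\infty\}$. Scenario deviations are distributed as $\sqrt\lambda\,\xi$, and $M$ is a bound on their absolute value.

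By Lemma 3.1, the positive and negative parts of $U_T(w)$ increase with $T$. The limit $U(w)$ is nonincreasing in $w$, and $|U|\le M$ on $[0,B]$. It is also $1$-Lipschitz. To see this, note that $U_T$ does not depend on $c$, and that for quadratic cost it is the negative derivative of a Moreau envelope.

In each period the manager draws $N$ new infinite scenarios, independent of each other and of the actual inflows, and forms

$$
\hat p(w)=\frac1N\sum_{s=1}^Nc'(U^s(w)).
$$

For $N=\infty$, averages over $s$ are expectations. The new level $v_t$ solves the first-stage problem

$$
\min_{0\le w\le B}\ c(w-v_{t-1}-\xi_t)-\int_0^w\hat p .
$$

Consequently,

$$
c'(u_t)\ge\hat p(v_t)\ \text{ if }v_t<B,\qquad c'(u_t)\le\hat p(v_t)\ \text{ if }v_t>0. \tag{8}
$$

The regularized policies replace $c'(U^s(w))$ by the solution $p$ of $p=c'(U^s(w+\beta p))$ in the centered case, and of $p=c'(U^s(w+\beta\bar p+\beta p))$ in the uncentered case.

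For any initial level in $[0,B]$ and any $n\ge B^3$, put

$$
J=\frac1n\sum_{t=1}^n\mathbb Ec(u_t),\qquad J^*=\frac{V_n(v_0)}n .
$$

These are the excess costs per period of the rolling policy and of the optimal policy. For quadratic cost, $2J$ is also the mean square of the realized premium, so it measures the volatility of the prices actually paid.

**Theorem 4.1.** *In this setting, as $B\to\infty$, we have $J^*\sim\pi^2/(2B^2)$, and the following holds.*

*(i) For the unregularized policy with $\lambda=1$,*
$$
\frac J{J^*}\sim\frac14\Big(1+\frac1N\Big)\log B .
$$

*(ii) For the unregularized policy with $\lambda>1$,*
$$
\frac J{J^*}\to\frac{\lambda^2}{4(\lambda-1)}\Big(1+\frac{4\lambda-1}{3N}\Big).
$$
*For $\lambda=2$ the limit is $1+7/(3N)$.*

*(iii) Consider the centered regularization with $\beta=\bar\beta B^2$, $\bar\beta>0$, or the uncentered one with $\beta\bar p=\bar\beta B$, $0<\bar\beta<1$. For every $\lambda$ and $N$, we have $J/J^*\ge B/C$ for large $B$.*

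The second choice in (iii) corresponds to the tuning rule of [3]: at the base price, the violation of the water balance is a fixed fraction of the capacity.

### 4.2 Estimates for one period

Put $k=\pi/B$ and $\rho=\rho(v)=\sin(kv)/k$, so that $2r/\pi\le\rho\le r$. We need a version of the half law that remains accurate near the bounds.

**Lemma 4.2.** *For $r\ge1$ and every integer $i\ge1$, we have $\mathbb E|U(v)|^i=O(\rho^{-i})$. Moreover,*

$$
\mathbb EU(v)=\frac\lambda2k\cot kv+O(\rho^{-2}),\qquad
\operatorname{Var}U(v)=\frac{\lambda^2}4\Big(\rho^{-2}+\frac{k^2}3\Big)+O(\rho^{-3}).
$$

*Proof.* It suffices to show that, for $a>0$ and $1\le v\le B$,

$$
\big|\mathbb P(U(v)>a)-G(aB/\lambda,v/B)\big|\le\frac Cv\,e^{-av/C}. \tag{9}
$$

The claims then follow by integrating (9) and its mirror image, and using Lemma 3.2.

Let $a\le a_0$, with $a_0$ small. The equation $\mathbb Ee^{-\theta(\sqrt\lambda\xi+a)}=1$ has a root $\theta=2a/\lambda+O(a^2)$. For the walk $Y$ of Lemma 3.1, $e^{-\theta Y_t}$ is a martingale, and the overshoot at the exit is at most $L:=2M$. Optional stopping gives

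$$
g\big(\theta(v+L),\theta(B+L)\big)\le\mathbb P(U(v)>a)\le g\big(\theta v,\theta(B+L)\big),
\qquad g(\alpha,\omega):=\frac{e^{-\alpha}-e^{-\omega}}{1-e^{-\omega}} .
$$

Since $t/(e^t-1)\le e^{-t/2}$, both $|\alpha g_\alpha|$ and $|\omega g_\omega|$ are at most $e^{-\alpha/2}$ for $0<\alpha\le\omega$. The logarithms of the arguments above differ from those of $(2av/\lambda,2aB/\lambda)$ by $O(a+1/v)$. The mean value theorem in logarithmic coordinates bounds the error by $C(a+1/v)e^{-av/C}$, which implies (9).

For $a>a_0$, the probability is at most $e^{-\theta(a_0)v}$ and vanishes when $a\ge M$, while $G(aB/\lambda,v/B)\le e^{-2av/\lambda}$. So (9) holds in this range as well. ∎

**Lemma 4.3.** *Under the unregularized policy, $|u_t|\le M$. Given $v_{t-1}=v$, with $\rho$ larger than a suitable constant, we have $\mathbb E|u_t|^i=O(\rho^{-i})$ and*

$$
\mathbb Eu_t=\frac\lambda2k\cot kv+O(\rho^{-2}),
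$$

$$
2\,\mathbb Ec(u_t)=\frac{\lambda^2}4\Big[\Big(1+\frac1N\Big)\rho^{-2}-\Big(1-\frac1{3N}\Big)k^2\Big]+O(\rho^{-9/4}). \tag{10}
$$

*Proof.* The function $\bar U=(c')^{-1}\circ\hat p$ is nonincreasing, is bounded by $M$ on $[0,B]$, and satisfies

$$
\bar U=\frac1N\sum_sU^s+O\Big(\frac1N\sum_s(U^s)^2\Big).
$$

If $v_t$ is interior, then $u_t=\bar U(v_t)$. If $v_t=0$, then $\bar U(0)\le u_t=-v-\xi_t\le M$, and the case $v_t=B$ is symmetric. Thus $|u_t|\le M$, and the level moves by at most $L$.

By Lemma 4.2 and the identity $k^2\cot^2kv=\rho^{-2}-k^2$, the asserted estimates hold with $\bar U(v)$ in place of $u_t$. For large $\rho$ the level $v_t$ is interior, so

$$
|u_t-\bar U(v)|\le D:=\bar U(v-L)-\bar U(v+L).
$$

We have $\mathbb ED=O(\rho^{-2})$ and $\mathbb ED^i=O(\rho^{-i})$. Hence $\mathbb ED^2\le(\mathbb ED\,\mathbb ED^3)^{1/2}=O(\rho^{-5/2})$. By the Cauchy–Schwarz inequality, $\mathbb Eu_t^2-\mathbb E\bar U(v)^2=O(\rho^{-9/4})$. Finally, $2c(u)=u^2+O(|u|^3)$. ∎

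### 4.3 Proof of Theorem 4.1

Write $\langle f\rangle=\frac1n\sum_{t<n}\mathbb Ef(v_t)$, and let $\Delta f(v)$ be the expected increment of $f$ in one period, starting from $v$. If $|f|\le C\log^2B$, the sum telescopes and

$$
\langle\Delta f\rangle=o(k^2). \tag{11}
$$

Steps 1 to 3 concern the unregularized policy and use test functions of Lamperti's type [8]. Suppose $|\psi^{(i)}(\rho)|\le C\rho^{-i}\log\rho$ for $i=1,2,3$ and large $\rho$. By Lemma 4.3, the increment of the level has mean $\frac\lambda2k\cot kv+O(\rho^{-2})$ and second moment $1+O(\rho^{-1})$. Since $(\rho')^2=1-k^2\rho^2$ and $\rho''=-k^2\rho$, Taylor's formula gives

$$
\Delta\psi(\rho)=\frac12\Big(\psi''+\frac\lambda\rho\psi'\Big)-\frac{k^2}2\big(\rho^2\psi''+(1+\lambda)\rho\psi'\big)+O(\rho^{-3}\log\rho). \tag{12}
$$

*Step 1: time spent near the bounds.* We claim that

$$
\epsilon:=\big\langle(1+\rho)^{-9/4}\big\rangle=\begin{cases}O(k^2),&\lambda=1,\\ o(k^2),&\lambda>1.\end{cases} \tag{13}
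$$

Take $f=\psi(\max(\rho,R))$, where $\psi$ increases on $[1,\infty)$ and $R$ is a large constant. Then $\Delta f\ge0$ when $\rho\le R$, and $\Delta f\ge\Delta\psi$ when $\rho>R$.

For $\lambda=1$, choose $\psi=\log\rho+\rho^{-1/4}$. By (12), $\Delta\psi\ge\rho^{-9/4}/C-Ck^2$ for $\rho>R$. For $\lambda>1$, choose $\psi=-\rho^{-\eta}$ with $0<\eta<\min(\lambda-1,\frac14)$. Then (12) and Young's inequality give

$$
\Delta\psi\ge\frac{2}{C}\rho^{-2-\eta}-Ck^2\rho^{-\eta}\ge\frac1C\rho^{-9/4}-O(k^{2+\eta}).
$$

In both cases, (11) proves the bound (13) for the contribution of $\{\rho>R\}$.

It remains to treat $\{\rho\le R\}$. Choose $\eta_0>0$ such that both $\xi\ge2\eta_0$ and $\xi\le-2\eta_0$ have positive probability. If $v\le\pi R/2$, then (8) gives $u_t\ge\bar U(\pi R/2+L)$. The negative part of this variable tends to zero in probability, by the mirror image of (9). So the level rises by at least $\eta_0$ with probability bounded away from zero. The same argument applies near $B$.

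From $\{\rho\le R\}$, the chain therefore reaches $\{R<\rho\le R+L\}$ within a bounded number of periods, with probability bounded away from zero. Hence

$$
\langle\mathbf 1_{\rho\le R}\rangle\le C\langle\mathbf 1_{R<\rho\le R+L}\rangle+O(1/n),
$$

and (13) follows.

*Step 2: the cost.* Put $X=\langle(1+\rho)^{-2}\rangle$. Averaging (10), and using that the cost is bounded near the bounds,

$$
2J=\frac{\lambda^2}4\Big[\Big(1+\frac1N\Big)X-\Big(1-\frac1{3N}\Big)k^2\Big]+O(\epsilon). \tag{14}
$$

Let $\ell=\log\max(\rho,1)$. For $\lambda>1$, formula (12) gives, at all levels,

$$
2\Delta\ell=(\lambda-1)(1+\rho)^{-2}-\lambda k^2+O\big((1+\rho)^{-9/4}\big).
$$

By (11) and (13), $X\sim\lambda k^2/(\lambda-1)$.

For $\lambda=1$, formula (12) gives instead

$$
\Delta(\ell^2)=(1+\rho)^{-2}-k^2\big(1+\log(1+\rho)\big)+O\big((1+\rho)^{-9/4}\big).
$$

Thus $X=k^2\langle\log(1+\rho)\rangle+O(k^2)\le k^2(\log B+C)$. By Jensen's inequality,

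$$
\langle\log(1+\rho)\rangle\ge-\tfrac12\log X\ge\log B-O(\log\log B).
$$

Therefore $X\sim k^2\log B$. Substituting in (14) proves (i) and (ii), with $k^2/2$ in place of $J^*$.

*Step 3: the optimal cost.* The case $\lambda=2$, $N=\infty$ shows that $J^*\le(1+o(1))k^2/2$. For the reverse inequality, apply (4) to

$$
\varphi(t,x)=\frac{\pi^2t}{2(1+2\varepsilon)^2}-\log\sin\frac{\pi(x+\varepsilon)}{1+2\varepsilon}-C_\varepsilon ,
$$

with $C_\varepsilon$ large enough that $\varphi(0,\cdot)\le0$ near $[0,1]$. This is a convex solution of (3) whose derivatives are bounded uniformly in $t$. Divide by $n$ and let $\varepsilon\to0$.

*Step 4: the regularized policies.* Consider a positive regularized premium $p$ at a level $w\ge0$. In the centered case $U^s(w+\beta p)>0$, so Lemma 3.1 gives $p\le(B+M)/\beta=O(1/B)$. In the uncentered case, monotonicity gives $p\le c'(U^s(\bar\beta B))$, whose positive part has mean $O(1/B)$ by Lemma 4.2. Neither bound depends on $w$.

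If $v_t=0$, then $u_t\le M$, and $u_t<0$ when $v_{t-1}>M$. Together with (8), this shows that $u_t\le M$ always, and that $\mathbb E[u_t^+\mid v_{t-1}]\le K/B$ when $v_{t-1}>M$, for some constant $K$.

Take $f(v)=e^{-Av/B}$ with $A=6K+3$. By convexity, $f(v+\xi+u)\ge f(v+\xi)-|f'(v+\xi)|u^+$. For $v>M$ and large $B$, it follows that

$$
\Delta f(v)\ge f(v)\,\frac{A^2/3-2AK}{B^2}\ge\frac1{CB^2}.
$$

For $v\le M$ we have $\Delta f\ge-C/B$. By (11), $\langle\mathbf 1_{v\le M}\rangle\ge1/(CB)$.

From a level $v\le M$, the next $\lceil M/\eta_0\rceil$ inflow deviations are all at most $-2\eta_0$ with a fixed positive probability. Feasibility then forces $u_t\ge\eta_0$ in one of these periods. Hence $J\ge1/(CB)$, which proves (iii). ∎

## Concluding Remarks

Insensitivity to the sample does not by itself make a price signal reliable. In the regime studied here, managers with unlimited samples agree on a premium that is half of the correct one, and for one reservoir dual regularization moves it further away. Multiplying the scenario deviations by $\sqrt2$ removes the leading bias without changing the size of the two-stage problem.

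The results are asymptotic and concern stationary systems. They do not cover seasonal swings comparable to the storage capacity, so they are not a quantitative account of the Northern European data in [3]. Theorem 4.1 is proved for one reservoir, with scenarios redrawn in each period. Its extension to several reservoirs, or to one sample kept for the whole year, remains open.
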